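# On the Cost of Composition in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much capacity is created by *composing* function classes. Suppose that all we know about $L$ layers is their Lipschitz constants and their Gaussian complexities on $n$ points. By what factor can the complexity of the network exceed the Lipschitz-weighted sum of the complexities of its layers? Existing chain rules lose either a factor exponential in $L$ or a factor $\sqrt L\log n$. We show that, up to absolute constants, the optimal factor is $\log n/\log^{(L)}n$, where $\log^{(L)}$ is the $L$-fold iterated logarithm, truncated below at one. Thus, (1) composition costs at most one logarithm at any depth, and (2) this logarithm is necessary. The upper bound extends layerwise Maurey sparsification from linear layers to arbitrary ones. It yields depth-independent margin bounds for residual networks and neural ODEs whose blocks may depend nonlinearly on their parameters and may change arbitrarily from layer to layer.

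## 1 Introduction

The capacity of an *additive* model is easy to infer from its parts. Rademacher and Gaussian complexities add under sums of classes and are unchanged by convex hulls [2]. This is why margin bounds for boosting hold for any base class and any number of rounds [16].

Deep networks are built by *composition*, for which the available rules are weaker. Maurer's chain rule [12] loses a constant factor per layer, and that of Tripuraneni et al. [19] loses a logarithm per layer. Layerwise covering [1, 8, 21] avoids exponential growth, but still loses a factor $\sqrt L$. These losses matter most for deep models with small layers. For instance, Marion [11] observes that the bound of [1] diverges with depth for residual networks scaled by $1/L$. His depth-independent alternative has rate $n^{-1/4}$ and requires blocks that are linear in parameters which vary smoothly with depth. Nonlinear parametrizations and a better dependence on width are left open.

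Two questions arise. First (**Q1**), is there a chain rule for *arbitrary* Lipschitz classes whose loss stays bounded as the depth grows? Second (**Q2**), what is the smallest possible loss for a given sample size and depth? To our knowledge, the latter was unknown even for two layers.

We answer both, starting from the strategy of Graf et al. [8]. They write a convolution as a convex combination of atoms adapted to its input data, sparsify this combination, and assemble the resulting covers by a modular rule for composition and addition. A theorem of Talagrand supplies such atoms for *every* layer. We sample them in a way that makes the assembly lossless.

We make three **contributions**:

1. We prove a covering number bound for compositions of arbitrary Lipschitz classes (Theorem 3.3). It depends only on the weighted sum of their complexities, with no factor involving depth, width or sample size. It rests on a single-layer lemma in Section 3.2.
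2. We extend this bound to residual networks with freely chosen depth and step sizes, and to neural ODEs (Section 3.4).
3. We determine the optimal constant in the chain rule for all $n$ and $L$, up to absolute factors. Theorem 3.6 gives the upper bound and Theorem 4.1 the matching lower bound.

## 2 Related Work

One line of work proves *chain rules* for two classes. Maurer [12] bounds the Gaussian complexity of $\mathcal F_2\circ\mathcal F_1$ by a constant multiple of $\operatorname{Lip}(\mathcal F_2)$ times the complexity of $\mathcal F_1$, plus further terms. One of these is a Gaussian average of the difference quotients of $\mathcal F_2$. Tripuraneni et al. [19] need only the worst-case complexity of $\mathcal F_2$, at the price of a logarithm. Chu and Raginsky [3] treat Bernoulli processes.

A second line propagates *covers* through the layers [1, 8, 21]. Together with Sudakov's inequality, this applies to arbitrary classes. Its depth dependence comes from adding the covering radii of all layers.

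A third line uses the *structure* of particular blocks, typically linear maps with element-wise activations, through contraction arguments. This improves or removes the depth dependence for certain feedforward networks [7], residual networks and flows [6, 10, 22]. Rácz et al. [15] turn contraction into an assumption on each block. None of these results takes the complexity of a block as its only statistical input.

**An initial comparison.** The table lists the factor by which each general method exceeds the weighted sum of layer complexities. Here, $c>1$ is a constant and dimensions inside logarithms are suppressed.

| Method | Factor |
|---|---|
| Maurer [12], iterated (requires difference quotients) | $c^{L}$ |
| Tripuraneni et al. [19], iterated | $(c\log n)^{L-1}$ |
| Layerwise covering [1, 8] with Sudakov's inequality | $O(\sqrt L\log n)$ |
| **Theorems 3.6 and 4.1** | $\Theta(\log n/\log^{(L)}n)$ |

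## 3 Gaussian Complexity Analysis

Section 3.2 treats one layer, Section 3.3 a composition of layers, and Section 3.4 residual networks. Section 3.5 derives the complexity and generalization bounds. Complete proofs are in the appendix.

### 3.1 Preliminaries

All spaces are finite-dimensional and Euclidean, and $c,C>0$ denote absolute constants. We write $\log$ for the natural logarithm, $\lg x=\max\{1,\log_2x\}$, and $\lg^{(k)}$ for the $k$-fold iterate of $\lg$.

The *Gaussian width* of a set $A$ is $w(A)=\mathbb E\sup_{a\in A}\langle\xi,a\rangle$, where $\xi$ is standard Gaussian. Let $\mathcal G$ be a class of vector-valued maps on a domain $\mathcal Z$. For $Z=(z_1,\dots,z_n)\in\mathcal Z^n$, put $g(Z)=(g(z_1),\dots,g(z_n))$ and $\mathcal G(Z)=\{g(Z):g\in\mathcal G\}$. The *empirical* and *worst-case Gaussian complexities* are

$$
\hat{\mathfrak G}_Z(\mathcal G)=\frac1n\,w(\mathcal G(Z)),\qquad \mathfrak G_n(\mathcal G)=\sup_{Z\in\mathcal Z^n}\hat{\mathfrak G}_Z(\mathcal G).
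$$

As in [8], we use the data-dependent norm $\|g\|_Z=\|g(Z)\|$. The *packing number* $\mathcal P(\mathcal G,\epsilon,\|\cdot\|_Z)$ is the largest size of a subset with pairwise distances greater than $\epsilon$. A maximal such subset is an $\epsilon$-cover, so each packing bound below also bounds the covering number.

Our networks are specified by closed convex sets $\mathcal Z_l\subset\mathbb R^{d_l}$, for $0\le l\le L$, and classes $\mathcal F_l$ of $s_l$-Lipschitz maps $\mathcal Z_{l-1}\to\mathcal Z_l$, with $s_l>0$. We set

$$
\mathcal F=\{f_L\circ\dots\circ f_1:f_l\in\mathcal F_l\},\qquad s_{>l}=\prod_{k>l}s_k,\qquad \mathcal C=\sum_{l=1}^Ls_{>l}\,\mathfrak G_n(\mathcal F_l),\tag{1}
$$

and assume $\mathcal C<\infty$. The sum $\mathcal C$ is the natural benchmark. Indeed, for the scalar classes $\mathcal F_l=\{z\mapsto s_lz+a:|a|\le r_l\}$, one has $\mathfrak G_n(\mathcal F)=\mathcal C$ for all $s_l$ and $r_l$.

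Let $\Gamma(n,L)$ be the least number such that

$$
\mathfrak G_n(\mathcal F)\le\Gamma(n,L)\,\mathcal C
$$

for all classes as in (1) with scalar output. Question (**Q2**) asks for the order of $\Gamma(n,L)$.

We use two forms of the majorizing measure theorem. A sequence of subsets $A_j\subset A$ is *admissible* if $|A_0|=1$ and $1\le|A_j|\le2^{2^j}$.

**Theorem 3.1** (Talagrand [17, Section 2.1]). *There is an absolute constant $c_T$ such that every finite nonempty set $A$ has the following properties.*

*(a) Some admissible sequence satisfies $\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,A_j)\le c_Tw(A)$ for all $a\in A$.*

*(b) If $0\in A$, there are finitely many vectors $v_1,v_2,\dots$ with $\|v_k\|\le c_Tw(A)/\sqrt{\log(k+1)}$ and $A\subset\operatorname{conv}\{0,v_1,v_2,\dots\}$.*

### 3.2 Sparsifying an arbitrary layer

Let $A$ be the set of outputs of a layer on some *approximate* input. The output $u$ on the true input need not lie in $A$, but it is close to some $a\in A$. An ordinary cover adds its radius to the inherited error $\|u-a\|$. We replace the cover by a probability distribution that passes on the *squared* error with coefficient one.

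**Lemma 3.2.** *For every finite nonempty set $A$ and every $\lambda>0$, there is a countably valued random vector $V$ such that, for all vectors $u$ and all $a\in A$,*

$$
\mathbb E\exp\big(-\lambda^2\|u-V\|^2\big)\ \ge\ \exp\big(-\lambda^2\|u-a\|^2-4c_T\lambda\,w(A)\big).\tag{2}
$$

**Proof sketch.** We sample each atom $v_k$ of Theorem 3.1(b) a Poisson number of times. An atom with a large index is expensive to describe, but it is short, so we sample it less often and give it more weight. For each $a\in A$, suitable Poisson rates give an unbiased estimate of $a$. Its variance times $\lambda^2$ is $O(\lambda w(A))$, and so is its relative entropy to one fixed choice of rates.

**Relation to prior work.** Maurey's lemma [14], as used in [1, 8], draws an integer number of explicit atoms. This produces the ceiling functions pointed out in [8], which charge each layer for at least one atom. The cost in (2) remains proportional to $w(A)$ however small the layer is. Unbiased compression of networks also underlies [5, 18]. Our change of measure is the one behind sharp oracle inequalities for exponential weights [4]. Related bounds hold for universal coding of Gaussian sequences [13], but there the coding density need not be a mixture. We need a mixture, since $V$ becomes the input of the next layer.

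### 3.3 Covering number bounds for composition

The same function of the error appears on both sides of (2), so the inequality can be iterated without loss.

**Theorem 3.3.** *For $\mathcal F$ and $\mathcal C$ as in (1), every $X\in\mathcal Z_0^n$ and every $\epsilon>0$,*

$$
\log\mathcal P(\mathcal F,\epsilon,\|\cdot\|_X)\le\Big(\frac{20c_T\,n\,\mathcal C}{\epsilon}\Big)^2.\tag{3}
$$

Up to the constant, this is what Sudakov's inequality gives for a single class of complexity $\mathcal C$.

**Proof sketch.** We apply Lemma 3.2 to one layer after another, each time at the random output of the preceding layer. This defines a single Markov chain that ends near the output of *each* network with a guaranteed probability. Disjoint balls have total probability at most one, which limits the size of a packing.

**Relation to prior work.** Write $C_l=s_{>l}\mathfrak G_n(\mathcal F_l)$. With optimally chosen radii, the composition rule of [8] gives (3) with $(\sum_lC_l^{2/3})^{3/2}$ in place of $\sum_lC_l$, up to a constant. For $C_l$ of order $1/L$, the former grows like $\sqrt L$ and the latter stays bounded.

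### 3.4 Covering number bounds for residual networks

Theorem 3.3 applies to any residual network with a fixed architecture. If a network is grown block by block, as in [9], its depth and step sizes may depend on the data. We now allow for this.

Let $\mathcal Z\subset\mathbb R^d$ be closed and convex, with orthogonal projection $\Pi$. Let $\mathcal G$ be a class of $s$-Lipschitz maps $\mathcal Z\to\mathbb R^d$. We denote by $\mathcal R_B(\mathcal G)$ the class of all networks, of all depths $L$, of the form

$$
f_L\circ\dots\circ f_1,\qquad f_l(z)=\Pi\big(z+a_lg_l(z)\big),\qquad g_l\in\mathcal G,\quad a_l\ge0,\quad\sum_la_l\le B.
$$

The projection has no effect on networks whose states stay in $\mathcal Z$.

**Theorem 3.4.** *If $0\in\mathcal G$, then (3) holds for $\mathcal F=\mathcal R_B(\mathcal G)$ with $\mathcal C=Be^{sB}\,\mathfrak G_n(\mathcal G)$.*

Replacing $\mathcal G$ by its convex hull changes neither $s$ nor $\mathfrak G_n(\mathcal G)$. Each block may therefore average any number of parallel branches.

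For continuous depth, fix an input set $\mathcal X\subset\mathcal Z$. Let $\operatorname{Flow}(\mathcal G)$ consist of the maps $x\mapsto z(1)$ on $\mathcal X$ defined by

$$
\dot z(t)=g_t(z(t)),\qquad z(0)=x,\qquad g_t\in\mathcal G.
$$

We require only that $t\mapsto g_t(z)$ is measurable for each $z$ and that the trajectories stay in $\mathcal Z$.

**Corollary 3.5.** *If $\mathcal G$ is uniformly bounded, then (3) holds for $\mathcal F=\operatorname{Flow}(\mathcal G)$ with $\mathcal C=e^s\,\mathfrak G_n(\mathcal G)$.*

### 3.5 Complexity and generalization bounds

Chaining turns (3) into a complexity bound that loses one logarithm, which answers (**Q1**). A second argument recovers part of this logarithm when the depth is small.

**Theorem 3.6.** *For $\mathcal F$ and $\mathcal C$ as in (1), and $m=nd_L$,*

$$
\mathfrak G_n(\mathcal F)\le C\,\frac{\lg m}{\lg^{(L)}m}\;\sum_{l=1}^Ls_{>l}\,\mathfrak G_n(\mathcal F_l).
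$$

For classification, define the margin $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$. Given $\gamma>0$ and $n$ i.i.d. labeled examples, let $\hat R_\gamma(f)$ be the empirical mean of the ramp loss $\min\{1,(1-\mathcal M(f(x),y)/\gamma)_+\}$.

**Corollary 3.7.** *Let $\mathcal F$ and $\mathcal C$ be as in Theorem 3.3, Theorem 3.4 or Corollary 3.5. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathbb P\big[\arg\max_if(x)_i\ne y\big]\le\hat R_\gamma(f)+\frac{C\lg n}{\gamma}\,\mathcal C+3\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

**Interpretation.** Consider blocks $g_\theta$ with $\theta\in\Theta\subset\mathbb R^p$, which are $s$-Lipschitz in their input and $\rho$-Lipschitz in $\theta$. On bounded domains, this includes multilayer convolutional blocks, gated blocks and softmax attention. Gaussian contraction gives $\mathfrak G_n(\mathcal G)\le\rho\,w(\Theta)/\sqrt n$.

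Now let $\Theta$ be an $\ell_1$ ball of radius $b$ around an initialization. For networks with layers $\Pi\circ(\operatorname{Id}+g_{\theta_l}/L)$, and for the ODE $\dot z=g_{\theta(t)}(z)$, the capacity term in Corollary 3.7 is at most

$$
\frac{C\,e^s\rho\,b\,\sqrt{\log(2p)}\,\lg n}{\gamma\sqrt n}.
$$

**Relation to prior work.** The last bound is independent of depth and has rate $n^{-1/2}$ up to a logarithm. Its explicit dependence on the number of parameters is logarithmic. It needs neither of the linearity and smoothness assumptions of [11]. For identity shortcuts, one can also avoid depth factors by applying Maurer's rule to the residual branches alone. That route requires control of difference quotients and puts the constant of [12] into the exponent. For two layers, Lemma A.2 with $b=1$ sharpens the rule of [19] to

$$
\hat{\mathfrak G}_X(\mathcal F)\le C\big(s_2\,\hat{\mathfrak G}_X(\mathcal F_1)+\lg(nd_2)\,\mathfrak G_n(\mathcal F_2)\big),
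$$

so the representation class $\mathcal F_1$ carries no logarithm.

## 4 Tightness

The factor in Theorem 3.6 cannot be improved at any depth.

**Theorem 4.1.** *For all $n,L\ge1$,*

$$
c\,\frac{\lg n}{\lg^{(L)}n}\le\Gamma(n,L)\le C\,\frac{\lg n}{\lg^{(L)}n}.
$$

*The lower bound is attained by classes of $1$-Lipschitz maps defined on whole Euclidean spaces.*

Two layers thus cost $\log n/\log\log n$, and three cost $\log n/\log\log\log n$. The cost reaches order $\log n$ at depth $\log^*n$, the number of iterations that bring the logarithm down to one, and stays there.

**Construction.** A hidden state stores a string of $K\asymp\log n$ symbols at geometrically decreasing scales. The alphabets grow so that every symbol contributes equally to the Gaussian width. Each map in a layer is indexed by a string. It compares that string with the stored one and writes its own at a larger amplitude, but stops $b$ positions after the first mismatch.

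**Why capacity is hidden.** On a *fixed* input, only $b$ symbols can be chosen freely, so the layer has small complexity. In the *composition*, the preceding layer can supply a matching string, and all $K$ symbols become free. The delay $b$ lets a $1$-Lipschitz map amplify by a factor of order $2^b$. Each layer therefore needs a delay that is only logarithmic in the preceding one, which produces the iterated logarithm.

## 5 Discussion

Composing Lipschitz classes is almost as cheap as adding them. For covering numbers, the weighted sum of layer complexities is enough on its own. For Gaussian complexities, the additional factor is of order $\log n/\log^{(L)}n$. A capacity bound for a new architecture can therefore be obtained by analyzing one block at a time.

The results have limitations. They retain products of worst-case Lipschitz constants and inherit Talagrand's constant, so we do not expect useful numerical guarantees. Layer complexities are measured on convex sets containing the hidden states, and we do not know whether the reachable states alone suffice in Theorem 3.3. Finally, the lower bound uses specially designed layers of very large width, so a smaller factor may hold for particular architectures.

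## References

[1] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[2] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

[3] Y. Chu, M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. Preprint, 2023.

[4] A. Dalalyan, A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 2008.

[5] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

[6] W. E, C. Ma, L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation*, 2022.

[7] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[8] F. Graf, S. Zeng, B. Rieck, M. Niethammer, R. Kwitt. On measuring excess capacity in neural networks. *NeurIPS*, 2022.

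[9] F. Huang, J. Ash, J. Langford, R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.

[10] J. Huang, M. Sun, C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

[11] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

[12] A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 2016.

[13] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] D. Rácz, M. Petreczky, B. Daróczy. Length independent generalization bounds for deep SSM architectures via Rademacher contraction and stability constraints. arXiv:2405.20278, 2024.

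[16] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[17] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[18] R. Theisen, J. Klusowski, H. Wang, N. Keskar, C. Xiong, R. Socher. Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245, 2019.

[19] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. *NeurIPS*, 2019.

[22] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? *NeurIPS*, 2019.

## Appendix A: Proofs

Sections A.2–A.4 prove the single-layer and whole-network covering bounds. Section A.5 derives the complexity bounds, and Section A.6 gives the lower bound.

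### A.1 Preliminaries

We use the following standard facts [20, Chapter 7].

- Gaussian width is translation invariant, and it equals the supremum of the widths of finite subsets. It vanishes only for singletons.
- If $\phi$ is $s$-Lipschitz, then $w(\phi(A))\le s\,w(A)$. This *contraction* property follows from the Sudakov–Fernique inequality.
- A set of $N$ vectors of norm at most $r$ has width at most $r\sqrt{2\log N}$.

Applying an $s$-Lipschitz map to each entry of a tuple is again $s$-Lipschitz. Projection onto a closed convex set is $1$-Lipschitz and fixes that set. We abbreviate $\ell_k=\log(k+1)$.

### A.2 Single-layer bound

*Proof of Lemma 3.2.* By translation, assume $0\in A$. If $w(A)=0$, take $V=0$. Otherwise, put $t=c_T\lambda w(A)$ and take the atoms $v_k$ of Theorem 3.1(b), so that $\lambda^2\ell_k\|v_k\|^2\le t^2$. Under a law $P$, let the $N_k$ be independent Poisson variables with means $p_k=t/(k+1)^2$. Define

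$$
V=\frac1t\sum_kN_k\,\ell_k\,v_k.
$$

Neither $P$ nor $V$ depends on $a$ or $u$.

Fix $a\in A$ and write $a=\sum_k\alpha_kv_k$, with $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Under a second law $Q$, let the $N_k$ be independent Poisson variables with means $q_k=t\alpha_k/\ell_k$. Then $\mathbb E_QV=a$, and

$$
\lambda^2\,\mathbb E_Q\|V-a\|^2=\frac{\lambda^2}{t^2}\sum_kq_k\ell_k^2\|v_k\|^2=\frac1t\sum_k\alpha_k\lambda^2\ell_k\|v_k\|^2\le t.
$$

Since $e\ell_k>1$, we have $q_k/(ep_k)\le(k+1)^2$. The formula for the relative entropy of Poisson laws gives

$$
\operatorname{KL}(Q\|P)=\sum_k\Big(q_k\log\frac{q_k}{ep_k}+p_k\Big)\le2\sum_kq_k\ell_k+t\le3t.
$$

By change of measure and Jensen's inequality,

$$
\log\mathbb E_P\,e^{-\lambda^2\|u-V\|^2}\ge-\lambda^2\,\mathbb E_Q\|u-V\|^2-\operatorname{KL}(Q\|P).
$$

Unbiasedness gives $\mathbb E_Q\|u-V\|^2=\|u-a\|^2+\mathbb E_Q\|V-a\|^2$. The right-hand side is therefore at least $-\lambda^2\|u-a\|^2-4t$. ∎

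### A.3 Whole-network bound

*Proof of Theorem 3.3.* Take $N$ networks whose outputs on $X$ have pairwise distances greater than $\epsilon$. By keeping only the maps that they use, we may assume that each $\mathcal F_l$ is finite. This does not increase $\mathcal C$. If $\mathcal C=0$, all outputs coincide, so assume $D:=4c_Tn\mathcal C>0$.

Let $\lambda>0$ and $\lambda_l=\lambda s_{>l}$. We define a Markov chain with $\hat Z_0=X$. Given $\hat Z_{l-1}$, draw $V$ from Lemma 3.2 for the set $\mathcal F_l(\hat Z_{l-1})$ and the parameter $\lambda_l$. Let $\hat Z_l$ be the projection of $V$ onto $\mathcal Z_l^n$. The chain has countably many states, so no measurability issues arise.

Fix a network, with states $Z_0=X$ and $Z_l=f_l(Z_{l-1})$. We apply (2) with $u=Z_l$ and $a=f_l(\hat Z_{l-1})$. Here,

$$
\|Z_l-\hat Z_l\|\le\|u-V\|,\qquad\lambda_l\|u-a\|\le\lambda_{l-1}\|Z_{l-1}-\hat Z_{l-1}\|,
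$$

and $w(\mathcal F_l(\hat Z_{l-1}))\le n\mathfrak G_n(\mathcal F_l)$ because $\hat Z_{l-1}\in\mathcal Z_{l-1}^n$. Hence

$$
\mathbb E\Big[e^{-\lambda_l^2\|Z_l-\hat Z_l\|^2}\,\Big|\,\hat Z_{l-1}\Big]\ge e^{-\lambda_{l-1}^2\|Z_{l-1}-\hat Z_{l-1}\|^2}\,e^{-4c_T\lambda_ln\mathfrak G_n(\mathcal F_l)}.
$$

Taking expectations and iterating gives

$$
\mathbb E\,e^{-\lambda^2\|Z_L-\hat Z_L\|^2}\ge e^{-\lambda D}.\tag{4}
$$

Choose $\lambda=12D/\epsilon^2$ and put $x=e^{-\lambda D}\in(0,1)$, so that $e^{-\lambda^2\epsilon^2/4}=x^3$. Let $p=\mathbb P(\|Z_L-\hat Z_L\|\le\epsilon/2)$. Then (4) implies $p+(1-p)x^3\ge x$, that is,

$$
p\ge\frac{x+x^2}{1+x+x^2}.
$$

The chain is the same for all $N$ networks, and the corresponding $N$ events are disjoint. Consequently,

$$
N-1\le\frac1{x+x^2}\le\frac1{2x^2}.
$$

For $N\ge2$, this gives $N\le2(N-1)\le x^{-2}$. The bound $N\le x^{-2}$ also holds for $N=1$. Thus $\log N\le24D^2/\epsilon^2\le(20c_Tn\mathcal C/\epsilon)^2$. ∎

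### A.4 Residual networks and flows

*Proof of Theorem 3.4.* Take $N$ networks at pairwise distances greater than $\epsilon$. Restrict $\mathcal G$ to the zero map and the finitely many blocks that they use. Put $W=c_Tn\mathfrak G_n(\mathcal G)$, and assume $0<BW<\infty$, as the claim is otherwise trivial. For each $Z\in\mathcal Z^n$, fix atoms $v_k(Z)$ for $\mathcal G(Z)$ as in Theorem 3.1(b). They satisfy $\ell_k\|v_k(Z)\|^2\le W^2$. Set

$$
t=12Be^{2sB}W^2/\epsilon^2.
$$

*Sampling.* Fix one of the networks, with states $Z_l$, and let $\hat Z_0=X$. Given $\hat Z_{l-1}$, write $g_l(\hat Z_{l-1})=\sum_k\alpha_kv_k(\hat Z_{l-1})$ with $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. Draw independent Poisson variables $N_{lk}$ with means $ta_l\alpha_k/\ell_k$, and set

$$
\hat Z_l=\Pi\Big(\hat Z_{l-1}+\frac1t\sum_kN_{lk}\,\ell_k\,v_k(\hat Z_{l-1})\Big).
$$

The random increment has conditional mean $a_lg_l(\hat Z_{l-1})$ and conditional variance at most $a_lW^2/t$. Therefore,

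$$
\mathbb E\|Z_l-\hat Z_l\|^2\le(1+sa_l)^2\,\mathbb E\|Z_{l-1}-\hat Z_{l-1}\|^2+a_lW^2/t.
$$

It follows that $\mathbb E\|Z_L-\hat Z_L\|^2\le e^{2sB}BW^2/t=\epsilon^2/12$. Also, $\mathbb E\sum_{l,k}N_{lk}\ell_k\le tB$. By Markov's inequality, with probability at least $1/3$ we have both

$$
\|Z_L-\hat Z_L\|\le\epsilon/2\qquad\text{and}\qquad\sum_{l,k}N_{lk}\ell_k\le M:=3tB.
$$

*Counting.* Encode such an outcome as a word. List the sampled indices $k$ with multiplicity, layer by layer, and mark the last letter of each layer that has one. Layers with no samples leave $\hat Z$ unchanged. Hence, the word determines $\hat Z_L$ without reference to the network, its depth or its step sizes. In particular, the $N$ networks receive distinct words.

Let the cost of a word be the sum of $\ell_k$ over its letters. Summing over all marked words,

$$
\sum e^{-3\,\mathrm{cost}}\le\sum_{j\ge0}\Big(2\sum_{k\ge1}(k+1)^{-3}\Big)^j\le2.
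$$

So at most $2e^{3M}$ words have cost at most $M$. If $M<\log2$, only the empty word does. In both cases, $\log N\le4M=(12Be^{sB}W/\epsilon)^2$, which implies (3). ∎

*Proof of Corollary 3.5.* Split $[0,1]$ into $L$ equal intervals $I_l$. Let $\mathcal F_l$ consist of all maps

$$
z\mapsto\Pi\Big(z+\int_{I_l}g_t(z)\,dt\Big).
$$

These are $(1+s/L)$-Lipschitz. Moreover, $\langle\xi,\int_{I_l}g_t(Z)\,dt\rangle\le L^{-1}\sup_{g\in\mathcal G}\langle\xi,g(Z)\rangle$. Translation invariance and contraction give $\mathfrak G_n(\mathcal F_l)\le\mathfrak G_n(\mathcal G)/L$. The sum in (1) is thus at most $e^s\mathfrak G_n(\mathcal G)$ for every $L$.

Let $R$ bound the norms of the values of $\mathcal G$. One step started on an exact trajectory has error at most $sR/L^2$, so the composed map is within $e^ssR/L$ of the flow. Any finite family of flows with pairwise distances greater than $\epsilon$ keeps this property after discretization with large $L$. Theorem 3.3 bounds its size. ∎

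### A.5 Complexity and generalization bounds

The first lemma is Dudley's chaining bound in the form that we need.

**Lemma A.1.** *Let $H>0$. If $T\subset\mathbb R^m$ has an $\epsilon$-cover of size at most $e^{H^2/\epsilon^2}$ for every $\epsilon>0$, then $w(T)\le11H\lg m$.*

*Proof.* Take covers at radii $\epsilon_j=2^{1-j}H$ for $0\le j\le J=\lceil\frac12\log_2m\rceil$. The first is a singleton, since $e^{1/4}<2$. Connect each point of $T$ to it through the nearest elements of the successive covers. Level $j\ge1$ has at most $e^{2H^2/\epsilon_j^2}$ links, each of norm at most $3\epsilon_j$. It therefore contributes at most $6H$ to the width. The remainder contributes at most $\epsilon_J\sqrt m\le2H$. The total is at most $H(3\log_2m+8)$. ∎

For small depths, we use a truncated chaining functional. For a finite set $T$ and $J\ge1$, let

$$
\Psi_J(T)=\min_{(T_j)\text{ admissible}}\ \max_{u\in T}\ \sum_{j=0}^J2^{j/2}\operatorname{dist}(u,T_j).
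$$

Theorem 3.1(a) gives $\Psi_J(T)\le c_Tw(T)$. Conversely,

$$
w(T)\le C\,\Psi_J(T)\qquad\text{if }T\subset\mathbb R^m\text{ and }2^J\ge m.\tag{5}
$$

To see this, take an optimal sequence. Let $\zeta$ be the maximum of $|\langle\xi,p-q\rangle|/(2^{j/2}\|p-q\|)$ over $1\le j\le J$, $p\in T_j$ and $q\in T_{j-1}$, with $0/0=0$. A union bound gives

$$
\mathbb P(\zeta>r)\le\sum_{j\ge1}2\cdot2^{2^{j+1}}e^{-r^22^{j-1}},
$$

so $\mathbb E\zeta\le C$. Chaining through nearest points up to level $J$ contributes at most $(1+\sqrt2)\zeta\,\Psi_J(T)$. The remainder is at most $\|\xi\|2^{-J/2}\Psi_J(T)$, and $\mathbb E\|\xi\|\le\sqrt m$. This proves (5).

**Lemma A.2.** *Let $Y$ be a finite set and $\mathcal H$ a finite class of $s$-Lipschitz maps on $Y$. Suppose that $w(\{h(y):h\in\mathcal H\})\le W$ for all $y\in Y$. Then, for every integer $b\ge1$, the set $T=\{h(y):h\in\mathcal H,\ y\in Y\}$ satisfies*

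$$
\Psi_J(T)\le6\cdot2^{b/2}\,s\,\Psi_J(Y)+3c_T\lceil J/b\rceil\,W.
$$

*Proof.* Take an optimal sequence $(Y_j)$ for $Y$, with nearest-point maps $\pi_j$. For each $y$, let $(A_j(y))_j$ be the sequence of Theorem 3.1(a) for $\{h(y):h\in\mathcal H\}$. For $0\le j<J$, write $j'=b\lfloor j/b\rfloor$ and define

$$
T_{j+1}=\bigcup_{y\in Y_{j'}}A_j(y),\qquad T_0=T_1.
$$

Then $|T_0|=1$ and $|T_{j+1}|\le2^{2^{j+1}}$. For $u=h(y)$,

$$
\operatorname{dist}(u,T_{j+1})\le s\operatorname{dist}(y,Y_{j'})+\operatorname{dist}\big(h(\pi_{j'}y),A_j(\pi_{j'}y)\big).
$$

Multiply by $2^{j/2}$ and sum over the at most $b$ indices $j$ with a given $j'$. The point $\pi_{j'}y$ is the same for all of them, so the sum is at most

$$
(1+\sqrt2)\,2^{b/2}\,s\,2^{j'/2}\operatorname{dist}(y,Y_{j'})+c_TW.
$$

There are $\lceil J/b\rceil$ values of $j'$. Finally,

$$
\sum_{j=0}^J2^{j/2}\operatorname{dist}(u,T_j)\le(1+\sqrt2)\sum_{j=0}^{J-1}2^{j/2}\operatorname{dist}(u,T_{j+1}),
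$$

and $(1+\sqrt2)^2<6$. ∎

*Proof of Theorem 3.6.* Fix $X\in\mathcal Z_0^n$. We may assume that all classes are finite and that $W:=n\mathcal C>0$. Write $\Lambda_l=\lg^{(l)}m$, which is nonincreasing in $l$.

If $\Lambda_L<18$, Theorem 3.3 and Lemma A.1 give $w(\mathcal F(X))\le220c_TW\Lambda_1$, and the claim follows.

Otherwise, $\Lambda_l\ge18$ for all $l\le L$, and $\Lambda_{l-1}=2^{\Lambda_l}$ for $2\le l\le L$. Let $J=\lceil\Lambda_1\rceil$, let $T^{(l)}$ be the set of states reachable from $X$ after $l$ layers, and put $P_l=s_{>l}\Psi_J(T^{(l)})$. We show by induction that

$$
P_l\le12c_TWJ/\Lambda_l.
$$

For $l=1$, Theorem 3.1(a) gives $P_1\le c_TW$. For $l\ge2$, apply Lemma A.2 with $b=\lceil\Lambda_l\rceil$. Since $\lceil J/b\rceil\le2J/\Lambda_l$ and $6\sqrt2<9$,

$$
P_l\le9\cdot2^{\Lambda_l/2}P_{l-1}+\frac{6c_TWJ}{\Lambda_l}\le\frac{12c_TWJ}{\Lambda_l}\Big(9\Lambda_l2^{-\Lambda_l/2}+\frac12\Big).
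$$

The bracket is at most one for $\Lambda_l\ge18$, which completes the induction. Applying (5) to $T^{(L)}=\mathcal F(X)$, and using $J\le2\Lambda_1$, gives $w(\mathcal F(X))\le CW\Lambda_1/\Lambda_L$. ∎

*Proof of Corollary 3.7.* The ramp loss is $(2/\gamma)$-Lipschitz in the network output. By (3), the set of loss vectors in $\mathbb R^n$ satisfies the assumption of Lemma A.1 with $H=40c_Tn\mathcal C/\gamma$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The empirical Rademacher complexity $\hat{\mathfrak R}$ of the loss class is therefore at most $C\mathcal C\lg n/\gamma$.

The standard margin bound [8, Lemma 3.1] states that, with probability at least $1-\delta$, the error of every $f\in\mathcal F$ is at most $\hat R_\gamma(f)+2\hat{\mathfrak R}+3\sqrt{\log(2/\delta)/(2n)}$. ∎

### A.6 Lower bound

*Proof of Theorem 4.1.* The upper bound is Theorem 3.6. The scalar example after (1), with $s_l=1$, gives $\Gamma(n,L)\ge1$. It thus suffices to treat $n$ larger than an absolute constant.

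**Strings.** Put $m_0=\lceil\log_2n\rceil$ and $m_k=4^km_0$. Let $K$ be the largest integer with $m_K\le n$. For large $n$, we have $\frac14\lg n\le K\le\lg n$. Define

$$
\Omega_k=\{-1,1\}^{m_k},\qquad\Omega=\prod_{k=1}^K\Omega_k,\qquad\mathcal Y=\bigoplus_{k=1}^K\mathbb R^{\Omega_k}.
$$

A string $\omega\in\Omega$ is stored as $E(\omega)=(2^{-k}e_{\omega_k})_{k\le K}\in\mathcal Y$, where $e_{\omega_k}$ is a standard basis vector. The delays and amplitudes are

$$
b_l=\max\{8,\lceil\lg^{(l)}n\rceil\},\qquad a_l=2^{l-L}/b_l.
$$

They satisfy $b_1\ge K$ and $b_{l-1}\le2^{b_l}$.

**Layers.** For $\omega\in\Omega$, define $\phi_{l,\omega}:\mathcal Y\to\mathcal Y$ blockwise by

$$
[\phi_{l,\omega}(y)]_k=a_l2^{-k}\,e_{\omega_k}\prod_{1\le j\le k-b_l}\min\Big\{1,\ \frac{2^j}{a_{l-1}}\,\mathcal M(y_j,\omega_j)_+\Big\}.
$$

For $l=1$, all products are empty, so $\phi_{1,\omega}$ is the constant map $a_1E(\omega)$. For $l\ge2$, all factors equal one at $y=a_{l-1}E(\omega)$. Hence

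$$
\phi_{L,\omega}\circ\dots\circ\phi_{1,\omega}(0)=a_LE(\omega).\tag{6}
$$

Let $\mathcal F_l$ consist of the maps $(x,y)\mapsto(x,\phi_{l,\omega}(y))$ on $\mathbb R\times\mathcal Y$.

**Lipschitz constants.** The margin is $2$-Lipschitz, and all factors in the product lie in $[0,1]$. For $l\ge2$, this gives

$$
\big\|[\phi_{l,\omega}(y)-\phi_{l,\omega}(y')]_k\big\|\le\frac{2a_l}{a_{l-1}}\sum_{j\le k-b_l}2^{j-k}\|y_j-y'_j\|.
$$

By Young's convolution inequality,

$$
\operatorname{Lip}(\phi_{l,\omega})\le\frac{2a_l}{a_{l-1}}\,2^{1-b_l}=\frac8{b_l}\cdot\frac{b_{l-1}}{2^{b_l}}\le1.
$$

So every map in every $\mathcal F_l$ is $1$-Lipschitz.

**Complexity of a layer.** Fix $l$ and arbitrary inputs $y^1,\dots,y^n\in\mathcal Y$. The $x$-coordinates do not affect the width. Put $\sigma=a_l\sqrt{nm_0}$, and decompose

$$
\big(\phi_{l,\omega}(y^i)\big)_{i\le n}=\sum_{k=1}^K\Phi_k(\omega),
$$

where $\Phi_k(\omega)$ keeps only the $k$-th block of each output. The vector $\Phi_k(\omega)$ has norm at most $a_l2^{-k}\sqrt n=\sigma/\sqrt{m_k}$. It depends only on $\omega_1,\dots,\omega_k$, so it takes at most $2^{m_1+\dots+m_k}\le4^{m_k}$ values.

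Let $U=\max_{k,\omega}\langle\xi,\Phi_k(\omega)\rangle_+$. For $r\ge3$,

$$
\mathbb P(U>r\sigma)\le\sum_k4^{m_k}e^{-r^2m_k/2}\le\sum_{k\ge1}e^{-r^2k/4}\le2e^{-r^2/4}.
$$

Integrating gives $\mathbb EU\le4\sigma$.

For each $i$, choose $\tau^i\in\Omega$ such that $\tau^i_k$ indexes a largest coordinate of $y^i_k$. The margin $\mathcal M(y^i_k,\omega_k)$ can be positive only if $\omega_k=\tau^i_k$. Given $\omega$, let $j\in\{0,\dots,K\}$ be the length of the longest prefix that it shares with some $\tau^i$. We split the blocks into three ranges.

- For $k>j+b_l$, we have $\Phi_k(\omega)=0$. Indeed, for every $i$, the product contains a vanishing factor of index at most $j+1$.
- The blocks with $j<k\le j+b_l$ contribute at most $b_lU$ to the inner product with $\xi$.
- The sum $\sum_{k\le j}\Phi_k(\omega)$ is determined by $j$ and the matching $\tau^i$. It thus takes at most $n(K+1)\le n^2$ values, each of norm at most $a_l\sqrt n$. These values have width at most $2\sigma$.

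The inputs were arbitrary, so

$$
n\,\mathfrak G_n(\mathcal F_l)\le(4b_l+2)\sigma\le5\cdot2^{l-L}\sqrt{nm_0}.
$$

Summing over $l$ gives

$$
n\,\mathcal C\le10\sqrt{nm_0}.\tag{7}
$$

**Scalar output.** For each $k$, partition $\{1,\dots,n\}$ into $m_k$ groups of size at least $n/(2m_k)$. Let $\omega_k[i]$ be the sign that $\omega_k$ assigns to the group of $i$. Define

$$
\psi\big(i,a_LE(\omega)\big)=\frac{a_L}4\sum_{k=1}^K2^{-k}\omega_k[i].
$$

This function is $1$-Lipschitz on its finite domain. For distinct $i$, the arguments are at distance at least $1$ and the values differ by at most $a_L/2$. For equal $i$ and strings that first differ at position $k$, the arguments are at distance at least $\sqrt2\,a_L2^{-k}$ and the values differ by at most $a_L2^{-k}$.

Extend $\psi$ to a $1$-Lipschitz function on $\mathbb R\times\mathcal Y$ by McShane's theorem, and replace $\mathcal F_L$ by $\psi\circ\mathcal F_L$. By contraction, (7) remains valid.

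**Complexity of the network.** Take $X=((i,0))_{i\le n}$. By (6), the set $\mathcal F(X)$ contains $(\psi(i,a_LE(\omega)))_{i\le n}$ for every $\omega\in\Omega$. The signs of all groups at all levels can be chosen separately. Therefore,

$$
n\,\hat{\mathfrak G}_X(\mathcal F)\ge\frac{a_L}4\sum_{k=1}^K2^{-k}\,m_k\sqrt{\frac2\pi\cdot\frac n{2m_k}}=\frac{K\sqrt{nm_0}}{4\sqrt\pi\,b_L}.
$$

Together with (7), $K\ge\frac14\lg n$ and $b_L\le8\lg^{(L)}n$, this yields

$$
\Gamma(n,L)\ge\frac K{80\,b_L}\ge\frac1{2560}\cdot\frac{\lg n}{\lg^{(L)}n}.\qquad∎
$$
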